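# Optimal Designs on Lie Groups: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study linear regression on a compact and connected Lie group, with the Laplace–Beltrami eigenfunctions of eigenvalue at most $\lambda_d$ as regression functions. Chakraborty, Dette and Kroll proved that, for sufficiently large $\lambda_d$, every $14\lambda_d$-design is optimal for all of Kiefer's $\Phi_p$-criteria and for all $\Phi_{E_r}$-criteria. We give a short proof that needs neither representation theory nor equivalence theorems. Its main step is to apply the product rule once, at a point where a bilinear form attains its norm. The argument works for every $\lambda_d$ and replaces $14$ by $4$, which is the smallest constant valid for all groups.

## 1. Introduction

Series estimators for regression on a compact manifold are usually built from eigenfunctions of the Laplace–Beltrami operator. On spheres, the uniform distribution is an optimal approximate design for such models (Dette, Melas and Pepelyshev, 2005; Dette et al., 2019). An experiment, however, has finitely many runs, and one would like a finite set of points that does equally well. The spherical $t$-designs of Delsarte, Goethals and Seidel (1977) are such sets; see Dette et al. (2019) and Haines (2024).

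Chakraborty, Dette and Kroll (2024) extended this connection to all compact and connected Lie groups. Their main result, Theorem 4.6, concerns equal-weight quadrature rules that are exact for all eigenfunctions up to the eigenvalue $14\lambda_d$, where $\lambda_d$ is the largest eigenvalue in the model. It says that these rules are optimal designs once $\lambda_d$ is large enough. The difficulty is to bound the eigenvalues that occur in a product of two regression functions. For this they use the description of eigenspaces by irreducible representations, the theorem of the highest weight, the formula for Casimir eigenvalues, and the weights of tensor products. Optimality is then deduced from two equivalence theorems in Pukelsheim (2006) and a subgradient criterion of Harman (2004).

The earlier work closest to our method is Geller and Pesenson (2011, Theorem 6.1). They show, also for homogeneous spaces of a compact group $G$, that a product of two functions of bandwidth $\lambda$ has bandwidth at most $4\lambda\dim G$. They estimate all powers of the Laplacian on the product and let the exponent tend to infinity. The idea of combining the product rule with vector fields that commute with the Laplacian is taken from their proof. Their bound gives the constant $14$ only when $\dim G\le 3$. On general compact manifolds, products need not be band-limited, and one has asymptotic statements instead (Wyman, 2022).

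This note simplifies both halves of the proof of the optimality theorem. For products, a single extremal argument in a finite-dimensional space replaces both the highest weights and the iteration. For optimality, we compare traces, in the manner of the universal optimality argument of Kiefer (1975). Beyond linear algebra and the inequality between power means, we use only the eigenfunction expansion that defines the model, the product rule and Green's formula.

Section 2 fixes the model and the criteria. The proof occupies Sections 3 and 4. Section 5 gives examples, one of which shows that the constant $4$ is sharp. Appendix A, which is not needed for the proof, shows that the standing assumption on the metric cannot be dropped.

## 2. Regression and approximate designs on Lie groups

Let $G$ be a compact and connected Lie group with an arbitrary bi-invariant Riemannian metric. This is the setting of Chakraborty, Dette and Kroll (2024); see their Appendix A. The normalized volume is the Haar probability measure $\mu_G$, and $\|\cdot\|$ denotes the norm of the complex space $L^2(G)=L^2(\mu_G)$.

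Write $L=-\operatorname{div}\circ\nabla$, and let $0=\lambda_0<\lambda_1<\cdots$ be the distinct eigenvalues of this self-adjoint operator. The eigenspaces $E_{\lambda_j}$ consist of smooth functions, have finite dimensions $s_j$, and give an orthogonal decomposition of $L^2(G)$. They are invariant under complex conjugation because $L$ is real. They are invariant under left and right translations because these are isometries. We put

$$V_\lambda=\bigoplus_{\lambda_j\le\lambda}E_{\lambda_j}.$$

Fix $d\ge0$ and an orthonormal basis $\phi_{j,1},\dots,\phi_{j,s_j}$ of each $E_{\lambda_j}$. Let $\boldsymbol\phi$ be the column vector of the $D=s_0+\dots+s_d$ basis functions with $j\le d$. The regression model is

$$\mathbf E[Y\mid g]=\boldsymbol\phi^\top(g)\,\mathbf c,\qquad \mathbf c\in\mathbb C^D, \tag{2.1}$$

with independent observations of equal variance. An *approximate design* is a Borel probability measure $\mu$ on $G$. Its information matrix is

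$$M(\mu)=\int_G\boldsymbol\phi\,\boldsymbol\phi^*\,\mathrm d\mu ,$$

where $^*$ denotes the conjugate transpose. By orthonormality, $M(\mu_G)=I_D$.

The parameters of interest are the coefficients at selected levels $0\le k_0<\dots<k_q\le d$. They form the vector $K^*\mathbf c$, where $K$ consists of the $s=s_{k_0}+\dots+s_{k_q}$ columns of $I_D$ belonging to these levels. In particular, $K^*K=I_s$.

A design with information matrix $M$ is *feasible* if $\operatorname{range}K\subseteq\operatorname{range}M$, that is, if $K=MU$ for some matrix $U$. For a feasible design and any generalized inverse $M^-$, set

$$C_K(\mu)=(K^*M^-K)^{-1}=(U^*MU)^{-1}. \tag{2.2}$$

The two expressions agree because $MM^-M=M$. The matrix $U^*MU$ is positive definite because $M$ is non-negative definite and $MU=K$ has full column rank.

For $-\infty\le p<1$, the criterion $\Phi_p$ of Kiefer (1974) is the power mean of order $p$ of the eigenvalues of $C_K(\mu)$:

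$$\Phi_p(\mu)=\Big(\frac1s\operatorname{tr}C_K(\mu)^p\Big)^{1/p}.$$

For $p=0$ this is read as the geometric mean, and for $p=-\infty$ as the minimum. Omitting the factor $1/s$ does not change the maximizers. A design is *$\Phi_p$-optimal* if it is feasible and maximizes $\Phi_p$ among feasible designs.

For $1\le r\le D$, let $\Phi_{E_r}(\mu)$ be the sum of the $r$ smallest eigenvalues of $M(\mu)$. A design is *$\Phi_{E_r}$-optimal* if it maximizes this sum among all designs.

## 3. Optimality of the Haar information matrix

We first show that no design improves on the information matrix $I_D$.

**Theorem 3.1.** *Every design $\mu_*$ with $M(\mu_*)=I_D$, in particular the Haar measure, is $\Phi_p$-optimal for $K^*\mathbf c$ for all $-\infty\le p<1$, and $\Phi_{E_r}$-optimal for all $1\le r\le D$.*

*Proof.* The design $\mu_*$ is feasible, with $\Phi_p(\mu_*)=1$ and $\Phi_{E_r}(\mu_*)=r$. Let $\mu$ be any design, and write $M=M(\mu)$.

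The function $\sum_k|\phi_{j,k}|^2$ does not depend on the orthonormal basis of $E_{\lambda_j}$. Translations carry orthonormal bases to orthonormal bases, so this function is constant. Integration against $\mu_G$ shows that its value is $s_j$. Hence

$$\operatorname{tr}M=D,\qquad \operatorname{tr}(K^*MK)=s. \tag{3.1}$$

Thus the eigenvalues of $M$ have mean $1$, and $\Phi_{E_r}(\mu)\le r$.

If $\mu$ is feasible, take $U$ and $C=C_K(\mu)$ as in (2.2). Since $K^*MU=I_s$ and $U^*MU=C^{-1}$,

$$K^*MK-C=(K-UC)^*M(K-UC).$$

The right-hand side is non-negative definite, so $\operatorname{tr}C\le s$ by (3.1). A power mean of order $p<1$ is at most the arithmetic mean. Therefore $\Phi_p(\mu)\le s^{-1}\operatorname{tr}C\le1$. $\square$

**Remark 3.2.** The ingredients of this proof are classical. The identity $\sum_k|\phi_{j,k}|^2=s_j$ is the addition formula of Giné (1975). The comparison of $C$ with $K^*MK$ is a form of the Gauss–Markov theorem (Pukelsheim, 2006, Chapter 3).

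## 4. Optimality of $\lambda$-designs

We now turn to finite sets with the same information matrix as the Haar measure.

**Definition 4.1.** A finite non-empty set $S\subset G$ is a *$\lambda$-design* if its empirical measure $\mu_S=|S|^{-1}\sum_{g\in S}\delta_g$ satisfies

$$\int_G f\,\mathrm d\mu_S=\int_G f\,\mathrm d\mu_G\qquad\text{for all } f\in V_\lambda .$$

Let $X_1,\dots,X_n$ be an orthonormal basis of the Lie algebra of $G$. Its elements act as left-invariant vector fields,

$$(X_iu)(g)=\lim_{t\to0}\frac{u(g\exp tX_i)-u(g)}{t}.$$

If $u\in V_\lambda$, then each difference quotient lies in $V_\lambda$ by translation invariance. This space is finite-dimensional, so it also contains the limit:

$$X_iV_\lambda\subseteq V_\lambda. \tag{4.1}$$

The fields $X_i$ form an orthonormal frame at every point. The product rule for the Laplacian therefore reads

$$L(uv)=(Lu)v+u(Lv)-2\sum_{i=1}^n(X_iu)(X_iv). \tag{4.2}$$

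For $u\in V_\lambda$ with $\|u\|=1$, Green's formula gives

$$\sum_{i=1}^n\|X_iu\|^2=\int_G(Lu)\,\bar u\,\mathrm d\mu_G\le\|Lu\|\le\lambda. \tag{4.3}$$

**Proposition 4.2.** *Let $\lambda\ge 0$. The product of any two functions in $V_\lambda$ belongs to $V_{4\lambda}$.*

*Proof.* Let $h$ be an eigenfunction of $L$ with eigenvalue $\kappa>4\lambda$. Since the eigenfunctions are complete, it suffices to show that the bilinear form

$$B(u,v)=\int_G uv\,\bar h\,\mathrm d\mu_G,\qquad u,v\in V_\lambda,$$

vanishes. Choose unit vectors $u,v\in V_\lambda$ that maximize $|B(u,v)|$, and call the maximum $m$. By self-adjointness and (4.2),

$$\kappa B(u,v)=\int_G L(uv)\,\bar h\,\mathrm d\mu_G=B(Lu,v)+B(u,Lv)-2\sum_{i=1}^nB(X_iu,X_iv).$$

All arguments of $B$ on the right lie in $V_\lambda$, by (4.1). The definition of $m$, the Cauchy–Schwarz inequality and (4.3) now give

$$\kappa m\le m\Big(\|Lu\|+\|Lv\|+2\sum_{i=1}^n\|X_iu\|\,\|X_iv\|\Big)\le4\lambda m .$$

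Since $\kappa>4\lambda$, it follows that $m=0$. $\square$

The main theorem is an immediate consequence.

**Theorem 4.3.** *Let $G$ be a compact and connected Lie group. Consider model (2.1) with any $d\ge0$, and let $K$ be as in Section 2. For every $4\lambda_d$-design $S\subset G$, the measure $\mu_S$ is $\Phi_p$-optimal for $K^*\mathbf c$ for all $-\infty\le p<1$, and $\Phi_{E_r}$-optimal for all $1\le r\le D$.*

*Proof.* Each entry of $\boldsymbol\phi\boldsymbol\phi^*$ is a product of two functions in $V_{\lambda_d}$, so it lies in $V_{4\lambda_d}$ by Proposition 4.2. Hence $M(\mu_S)=M(\mu_G)=I_D$, and Theorem 3.1 applies. $\square$

**Remark 4.4.** Every $14\lambda_d$-design is a $4\lambda_d$-design. Theorem 4.3 therefore contains Theorem 4.6 of Chakraborty, Dette and Kroll (2024), and it removes their assumption that $\lambda_d$ be large. For the existence of $\lambda$-designs of all sufficiently large cardinalities, see Gariboldi and Gigante (2021).

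**Remark 4.5.** The contribution of Proposition 4.2 is its proof. The constant $4$ can also be obtained from representation theory. One sharpens the computation in Appendix A.2 of Chakraborty, Dette and Kroll (2024) by noting that the squared length of a highest weight is at most its Casimir eigenvalue. That route still needs all the representation theory listed in the introduction.

## 5. Examples of optimal designs

### 5.1. The circle group

On $\mathbb R/2\pi\mathbb Z$ we have $\lambda_j=j^2$ and $D=2d+1$. A set of $N$ equally spaced points integrates $\mathrm e^{\mathrm ikx}$ exactly for $|k|<N$. It is therefore a $\lambda$-design for every $\lambda<N^2$. For $N\ge2d+1$, Theorem 4.3 recovers the familiar optimality of equally spaced points.

For $N=2d\ge2$, the set is a $c\lambda_d$-design for every $0<c<4$. Its information matrix has rank at most $2d<D$, so the design is not feasible for $K=I_D$ and is not $\Phi_{E_1}$-optimal. Thus the constant $4$ in Theorem 4.3 cannot be lowered, even for large $\lambda_d$.

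### 5.2. The groups $\mathrm{SU}(2)$ and $\mathrm{SO}(3)$

Up to scaling, the eigenvalues are $\lambda_j=j(j+2)$ on $\mathrm{SU}(2)$ and $\lambda_j=j(j+1)$ on $\mathrm{SO}(3)$. In both cases,

$$\lambda_{2d}\le4\lambda_d<\lambda_{2d+1}.$$

Theorem 4.3 thus says that every $\lambda_{2d}$-design is optimal. Chakraborty, Dette and Kroll (2024, Section 5) obtain this by a separate argument with the Clebsch–Gordan formula. For $\mathrm{SU}(2)$ and $d=4$, for instance, their general theorem calls for a $\lambda_{17}$-design, while Theorem 4.3 directly allows a $\lambda_8$-design.

## Appendix A: Metrics on Lie groups

Bi-invariance of the metric enters the proof of Chakraborty, Dette and Kroll (2024) through the Casimir element, and ours through (4.1). We show that the theorem can fail for a metric that is only left-invariant, even with the constant $14$ and arbitrarily large $\lambda_d$.

Identify a matrix in $G=\mathrm{SU}(2)$ with its first column $(z,w)\in\mathbb S^3\subset\mathbb C^2$. Let $X,Y,Z$ be a left-invariant orthonormal frame for the round metric, where $Z$ generates $(z,w)\mapsto(\mathrm e^{\mathrm it}z,\mathrm e^{\mathrm it}w)$. The round operator $L_0=-X^2-Y^2-Z^2$ has eigenvalue $k(k+2)$ on homogeneous harmonic polynomials of degree $k$. For the left-invariant metric with orthonormal frame $X,Y,Z/2$, we have $L=L_0+\tfrac34Z^2$.

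The harmonic polynomials $z^k$ and $w^k$ are eigenfunctions of $L$ with eigenvalue $k^2/4+2k$. Take this eigenvalue as $\lambda_d$, with $k>48$. The polynomial $f=z^k\bar w^k$ is harmonic and satisfies $Zf=0$, so its eigenvalue is $4k(k+1)>14\lambda_d$. Since $|f|<1$, the measure

$$\mathrm d\nu=(1+\operatorname{Re}f)\,\mathrm d\mu_G$$

is a probability measure with full support. It agrees with $\mu_G$ on $V_{14\lambda_d}$, while $\operatorname{Re}\int f\,\mathrm d\nu=\|\operatorname{Re}f\|^2>0$.

We use the following theorem of Seymour and Zaslavsky (1984). Given a Borel probability measure of full support on a path-connected space and finitely many continuous integrable functions, there is a finite set over which the average of each function equals its integral. Applied to $\nu$, the function $f$ and a basis of $V_{14\lambda_d}$, it yields a $14\lambda_d$-design $S$ with

$$\int_G z^k\bar w^k\,\mathrm d\mu_S\ne0=\int_G z^k\bar w^k\,\mathrm d\mu_G .$$

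Hence $M(\mu_S)\neq I_D$. The proof of (3.1) needs only left translations, so $\operatorname{tr}M(\mu_S)=D$ still holds. The smallest eigenvalue of $M(\mu_S)$ is therefore less than $1$, and $\mu_S$ is not $\Phi_{E_1}$-optimal.
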